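# A Short Proof for Finding a Stable Allocation in Polymatroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata and Yokoi proved that, for two totally ordered polymatroids on an $n$-element ground set, the stable allocation that is optimal for one side can be found in $O(n^3\gamma)$ time, where $\gamma$ is the time to compute a saturation or exchange capacity. This allocation is integral if both rank functions are integer-valued.

We give a short, self-contained proof of this theorem, with the same time bound. We recast their algorithm so that its only operation is a push along a cycle of pointers. The key observation is that the level sets of the pointer functions are tight and stay tight during a push. Hence the pointers move monotonically, which gives both stability and the time bound. Optimality follows by tracing the pointers backward.

## 1 Introduction

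Gale and Shapley [9] showed in 1962 that the deferred acceptance algorithm finds the best stable matching for the proposing side. Their model was extended to matroids by Fleiner [7] and to bipartite networks with real capacities by Baïou and Balinski [2]. Iwata and Yokoi [11] brought both extensions into the setting of Edmonds' polymatroids [5] and gave a strongly polynomial algorithm. This paper presents a simpler proof of their theorem.

**Problem Description** Let $E$ be a set of $n$ elements. A *polymatroid* $(E,f)$ is given by a monotone submodular function $f:2^E\to\mathbf R$ with $f(\emptyset)=0$. Writing $x(A)=\sum_{e\in A}x(e)$, put

$$\mathbf P(f)=\{\,x\in\mathbf R^E \mid x\ge \mathbf 0,\ x(A)\le f(A)\text{ for all }A\subseteq E\,\}.$$

A set $A$ is *tight* at $x\in\mathbf P(f)$ if $x(A)=f(A)$. Let $\mathrm{sat}_f(x)$ be the union of the tight subsets of $E$. For $u\in\mathrm{sat}_f(x)$, let $\mathrm{dep}_f(x,u)$ be the smallest tight set containing $u$.

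A *totally ordered polymatroid* $(E,f,\succ)$ also carries a total order on $E$, in which larger elements are preferred. We write $A\succeq e$ if $a\succeq e$ for all $a\in A$, and we put $E_{\succeq a}=\{e\in E\mid e\succeq a\}$.

**Definition 1.1** ([11]). Let $(E,h,\succ_{\mathrm H})$ and $(E,f,\succ_{\mathrm F})$ be totally ordered polymatroids. A vector $x\in\mathbf P(h)\cap\mathbf P(f)$ is a *stable allocation* if each $e\in E$ satisfies

$$[\,e\in\mathrm{sat}_h(x),\ \mathrm{dep}_h(x,e)\succeq_{\mathrm H}e\,]\quad\text{or}\quad[\,e\in\mathrm{sat}_f(x),\ \mathrm{dep}_f(x,e)\succeq_{\mathrm F}e\,].$$

It is *$\succ_{\mathrm H}$-optimal* if, in addition, $x(E_{\succeq_{\mathrm H}a})\ge z(E_{\succeq_{\mathrm H}a})$ for every stable allocation $z$ and every $a\in E$. ■

Let $\chi_u$ denote the unit vector of $u$. For $x\in\mathbf P(f)$ and distinct $u,v\in E$, the *saturation capacity* is the largest $\alpha$ with $x+\alpha\chi_u\in\mathbf P(f)$. The *exchange capacity* is the largest $\alpha$ with $x+\alpha(\chi_u-\chi_v)\in\mathbf P(f)$. Let $\gamma$ bound the time to compute one such capacity for $h$ or $f$.

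**Theorem 1.2** (Iwata and Yokoi [11]). Any two totally ordered polymatroids $(E,h,\succ_{\mathrm H})$ and $(E,f,\succ_{\mathrm F})$ have a $\succ_{\mathrm H}$-optimal stable allocation, and it can be found in $O(n^3\gamma)$ time. It is an integer vector if $h$ and $f$ are integer-valued.

**Our Contribution** We prove Theorem 1.2 directly from the definitions. The only earlier proof known to us is that of [11], to whose technical report version all comparisons refer. It checks four invariants against three update procedures, using a detailed account of how capacities change under exchanges. Three ideas remove most of this work.

1. We define the pointers from the current vector alone, and add a dummy element that closes augmenting paths into cycles. Only one kind of update remains, and stability can be read off from the monotonicity of the pointers.
2. We regard each pointer function as a labeling of the elements. Its level sets are tight, and an update moves weight only between elements with equal labels. Monotonicity then takes a few lines. This replaces Lemmas 2.2–2.4 and 4.1–4.3 of [11].
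3. By convexity, the pointers stay constant during an update until its endpoint. We can therefore prove optimality by examining the moment at which the vector would first cross a bound set by a stable allocation. In [11, Lemma 7.6], a cycle update is instead cut into small steps, whose lengths are controlled by a four-part induction.

**Related Stable Matching Models** Alkan and Gale [1] obtained one-side optimal stable allocations for a broad class of choice functions, as limits of a possibly infinite iteration. Their framework was applied to polymatroids by Yokoi [13] and to fractional allocations in discrete-concave markets by Imamura and Kawase [10]. For integer discrete-concave markets, Eguchi, Fujishige, and Tamura [6] gave a pseudopolynomial algorithm. Updates along alternating paths or cycles appear in the network algorithms of Baïou and Balinski [2] and Dean and Munshi [4], and in Karzanov's work [12] on integer choice functions.

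**Related Polymatroid Algorithms** Our algorithm is a streamlined form of the one in [11], and what is new is mainly the analysis. The two pointers, their monotonicity, and its use in bounding the running time are due to Iwata and Yokoi. The last assertion of our Lemma 7.1(a) corresponds to their invariant (R), and we deduce optimality from it as they do.

The tools in Section 2 are versions of standard facts. Lifting a polymatroid to a base polyhedron and decomposing along a chain of tight sets are both treated in Fujishige's book [8]. Our valid labelings play the role of potentials in submodular flow algorithms, such as that of Cunningham and Frank [3]. The inequality behind Lemma 2.1 also underlies [11, Lemma 2.6], and Lemma 2.2 is a form of the usual multiple exchange lemma. We prove everything that we use.

**Organization** Section 2 proves two lemmas on a single polymatroid. Section 3 presents the algorithm, and Section 4 shows that its pointers move monotonically. Sections 5, 6, and 7 establish correctness, the time bound, and optimality.

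## 2 Tight Sets and Exchange Capacities

Let $V=E\cup\{o\}$, where the new element $o$ is placed at the bottom of every preference order. We extend each $x\in\mathbf R^E$ to $V$ by $x(o)=-x(E)$. We extend each rank function $f$ by setting $f(A)=0$ whenever $o\in A\subseteq V$.

The extended function is submodular. Indeed, the only new case that is not trivial is $o\in A\setminus B$, where submodularity says $f(B)\ge f(A\cap B)$. For $o\in A$, the inequality $x(A)\le f(A)$ says $x(E\setminus A)\ge0$. Hence $x\in\mathbf P(f)$ if and only if $x(A)\le f(A)$ for all $A\subseteq V$. From now on, tight sets are subsets of $V$. Both $\emptyset$ and $V$ are always tight.

**Lemma 2.1 (Uncrossing).** Let $A$ be tight at $x\in\mathbf P(f)$, let $B$ be tight at $z\in\mathbf P(f)$, and suppose that $x\le z$ on $A\setminus B$. Then $x=z$ on $A\setminus B$, the set $A\cap B$ is tight at $x$, and $A\cup B$ is tight at $z$.

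*Proof.* Equality must hold throughout

$$f(A)+f(B)=x(A)+z(B)\le x(A\cap B)+z(A\cup B)\le f(A\cap B)+f(A\cup B)\le f(A)+f(B).\qquad\square$$

Taking $z=x$ shows that the tight sets at $x$ are closed under union and intersection. For $u\in V$, let $T_f(x,u)$ be the smallest tight set containing $u$. It equals $\mathrm{dep}_f(x,u)$ if $u\in\mathrm{sat}_f(x)$, and it contains $o$ otherwise. Thus $x\in\mathbf P(h)\cap\mathbf P(f)$ is stable if and only if

$$T_h(x,e)\succeq_{\mathrm H}e\quad\text{or}\quad T_f(x,e)\succeq_{\mathrm F}e\qquad(e\in E).\tag{1}$$

For distinct $u,v\in V$, the largest $\alpha$ with $x+\alpha(\chi_u-\chi_v)\in\mathbf P(f)$ is

$$c_f(x,u,v)=\min\{\,f(A)-x(A)\mid u\in A\subseteq V\setminus\{v\}\,\}.\tag{2}$$

For $u\in E$, this is a saturation capacity if $v=o$ and an exchange capacity otherwise. We put $c_f(x,u,u)=\infty$. Then $v\in T_f(x,u)$ if and only if $c_f(x,u,v)>0$.

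A *labeling* is a map $\pi$ from $V$ to a totally ordered set. Its *level sets* are the sets $\{e\in V\mid\pi(e)\succeq\lambda\}$ and $\{e\in V\mid\pi(e)\succ\lambda\}$, where $\lambda$ ranges over that ordered set. We call $\pi$ *valid* for $(f,x)$ if all its level sets are tight at $x$. A set is tight exactly when it includes $T_f(x,u)$ for each of its elements $u$. Validity is therefore equivalent to

$$v\in T_f(x,u)\ \Longrightarrow\ \pi(u)\preceq\pi(v)\qquad(u,v\in V).\tag{3}$$

The next lemma says that exchanges within different label classes do not interfere.

**Lemma 2.2 (Multiple Exchange).** Let $x\in\mathbf P(f)$ and let $\pi$ be valid for $(f,x)$. Let $(u_i,v_i)$ be pairs of distinct elements with $\pi(u_i)=\pi(v_i)$, where different pairs have different labels. For $0\le t\le\min_i c_f(x,u_i,v_i)$, put $y=x+t\sum_i(\chi_{u_i}-\chi_{v_i})$. Then $y\in\mathbf P(f)$, the labeling $\pi$ is valid for $(f,y)$, and $c_f(y,u_i,v_i)=c_f(x,u_i,v_i)-t$ for every $i$.

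*Proof.* Let $\emptyset=L_0\subset L_1\subset\dots\subset L_m=V$ be the level sets. Each pair lies in its own class $L_j\setminus L_{j-1}$, so $y(L_j)=x(L_j)=f(L_j)$ for all $j$.

Let $s$ be either of the submodular functions $f-x$ and $f-y$. For $A\subseteq V$, put $A_j=L_{j-1}\cup(A\cap L_j)$. Since $s(L_{j-1})=0$, submodularity gives $s(A_j)\le s(A\cap L_j)-s(A\cap L_{j-1})$. Summing over $j$, we obtain

$$\sum_{j=1}^m s(A_j)\le s(A).\tag{4}$$

Only a pair in $L_j\setminus L_{j-1}$ can contribute to $y(A_j)-x(A_j)$, so $y(A_j)\le f(A_j)$ by the bound on $t$. Now (4) gives $y(A)\le f(A)$. Thus $y\in\mathbf P(f)$, and $\pi$ is valid for $(f,y)$.

All terms in (4) are now known to be nonnegative, so $s(A_j)\le s(A)$. If $u_i,v_i\in L_j\setminus L_{j-1}$, we may therefore restrict the minimum (2) for this pair, at both $x$ and $y$, to sets with $L_{j-1}\subseteq A\subseteq L_j$. Each such set with $u_i\in A\not\ni v_i$ has $y(A)=x(A)+t$. □

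## 3 Algorithm

For $x\in\mathbf P(h)\cap\mathbf P(f)$, define the *pointer functions* $\varphi_x,\psi_x:V\to V$ and the sets $D_x,R_x$ by

$$\begin{aligned}
\varphi_x(u)&=\min\nolimits_{\succ_{\mathrm F}}T_f(x,u),\\
D_x&=\{\,u\in V\mid\varphi_x(u)\ne u\,\},\qquad R_x=V\setminus D_x,\\
\psi_x(v)&=\max\nolimits_{\succ_{\mathrm H}}\bigl(\{\,u\in D_x\mid v\in T_h(x,u)\,\}\cup\{o\}\bigr).
\end{aligned}$$

In terms of deferred acceptance, side F rejects some of $\varphi_x(u)$ when offered more of $u$. So $D_x$ consists of the elements that F wants more of. When some of $v$ is rejected, side H proposes $\psi_x(v)$ in its place. By definition, $o\in R_x$ and

$$\varphi_x(u)\preceq_{\mathrm F}u\quad(u\in V),\qquad u\preceq_{\mathrm H}\psi_x(u)\quad(u\in D_x).\tag{5}$$

We regard $\varphi_x$ and $\psi_x$ as labelings, with values ordered by $\succ_{\mathrm F}$ and $\succ_{\mathrm H}$, respectively.

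**Lemma 3.1.** The labeling $\varphi_x$ is valid for $(f,x)$, and $\psi_x$ is valid for $(h,x)$.

*Proof.* We check (3). If $v\in T_f(x,u)$, then $T_f(x,v)\subseteq T_f(x,u)$, so $\varphi_x(u)\preceq_{\mathrm F}\varphi_x(v)$. If $v\in T_h(x,u)$, then every set $T_h(x,w)$ containing $u$ also contains $v$, so $\psi_x(u)\preceq_{\mathrm H}\psi_x(v)$. □

When $\psi_x(o)\ne o$, we follow the two pointers alternately to obtain a *walk* $v_0,u_1,v_1,u_2,\dots$, where

$$v_0=o,\qquad u_i=\psi_x(v_{i-1}),\qquad v_i=\varphi_x(u_i)\qquad(i\ge1).\tag{6}$$

**Lemma 3.2.** If $\psi_x(o)\neq o$, then for every $i\ge1$ we have $u_i\in D_x$, $\varphi_x(v_i)=v_i$, and $\psi_x(u_i)=u_i$.

*Proof.* We have $u_1\in D_x$ by assumption. Suppose that $u_i\in D_x$. Then $v_i\ne u_i$ and $c_f(x,u_i,v_i)>0$, so $v_i=o$ or $x(v_i)>0$. In either case $v_i\in T_h(x,o)$, since a positive coordinate can be decreased within $\mathbf P(h)$. Lemma 3.1 gives $u_{i+1}=\psi_x(v_i)\succeq_{\mathrm H}\psi_x(o)\succ_{\mathrm H}o$, and hence $u_{i+1}\in D_x$.

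Thus $v_i\in T_f(x,u_i)$ and $v_{i-1}\in T_h(x,u_i)$ for all $i\ge 1$. By Lemma 3.1 and (5),

$$v_i=\varphi_x(u_i)\preceq_{\mathrm F}\varphi_x(v_i)\preceq_{\mathrm F}v_i,\qquad u_i\preceq_{\mathrm H}\psi_x(u_i)\preceq_{\mathrm H}\psi_x(v_{i-1})=u_i.\qquad\square$$

The algorithm repeatedly pushes along the cycle that this walk enters.

**Algorithm 1** Find the $\succ_{\mathrm H}$-optimal stable allocation

1. Set $x\leftarrow\mathbf 0$.
2. If $\psi_x(o)=o$, return $x$.
3. Follow the walk (6) up to the first index $k$ such that $v_k=v_l$ for some $l<k$. Put
$$d=\sum_{i=l+1}^k(\chi_{u_i}-\chi_{v_i})=\sum_{i=l+1}^k(\chi_{u_i}-\chi_{v_{i-1}}),$$
$$\alpha=\min_{l<i\le k}\ \min\{c_f(x,u_i,v_i),\ c_h(x,u_i,v_{i-1})\}.$$
4. Set $x\leftarrow x+\alpha d$ and go to Step 2.

By Lemma 3.2, each $u_i$ lies in $D_x$ and each $v_i$ lies in $R_x$. So every pair in Step 3 consists of distinct elements and has positive capacity, and $0<\alpha<\infty$.

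**Example 3.3.** Let $E=\{1,2,3\}$, with $1\succ_{\mathrm H}2\succ_{\mathrm H}3$ and $3\succ_{\mathrm F}2\succ_{\mathrm F}1$. Let

$$\mathbf P(h)=\{x\ge\mathbf 0\mid x(1)+x(2)\le3,\ x(3)\le2\},\qquad\mathbf P(f)=\{x\ge\mathbf 0\mid x(1)+x(3)\le3,\ x(2)\le1\}.$$

The successive walks are $(o,1,o)$, $(o,3,1,2,o)$, and $(o,3,1,3,1)$. They lead to $(3,0,0)$, $(2,1,1)$, and the output $(1,1,2)$. ■

## 4 Invariants

The following lemma describes the effect of one iteration.

**Lemma 4.1 (Monotonicity).** Let $d$ and $\alpha$ be computed in Step 3 from $x\in\mathbf P(h)\cap\mathbf P(f)$, and let $y=x+td$ with $0\le t\le\alpha$. Then the following hold.

**(a)** $y\in\mathbf P(h)\cap\mathbf P(f)$.

**(b)** $\varphi_y(e)\succeq_{\mathrm F}\varphi_x(e)$ and $\psi_y(e)\preceq_{\mathrm H}\psi_x(e)$ for all $e\in V$.

**(c)** $(\varphi_y,\psi_y)=(\varphi_x,\psi_x)$ if and only if $t<\alpha$.

*Proof.* **(a):** By the choice of $k$, the elements $v_{l+1},\dots,v_k$ are distinct. Since $v_i=\varphi_x(u_i)$, so are $u_{l+1},\dots,u_k$. By (6) and Lemma 3.2, both members of $(u_i,v_i)$ have $\varphi_x$-label $v_i$, and both members of $(u_i,v_{i-1})$ have $\psi_x$-label $u_i$. Hence Lemma 2.2 applies to $f$ with the first expression for $d$, and to $h$ with the second. It gives (a), and also shows that $\varphi_x$ is valid for $(f,y)$ and $\psi_x$ is valid for $(h,y)$.

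**(b):** Let $v=\varphi_y(e)$. Since $v\in T_f(y,e)$, validity and (5) give

$$\varphi_x(e)\preceq_{\mathrm F}\varphi_x(v)\preceq_{\mathrm F}v.$$

In particular, $\varphi_x(e)=e$ implies $\varphi_y(e)=e$, so $D_y\subseteq D_x$. Next let $u=\psi_y(e)$, where we may assume $u\ne o$. Then $u\in D_y\subseteq D_x$ and $e\in T_h(y,u)$, so (5) and validity give

$$u\preceq_{\mathrm H}\psi_x(u)\preceq_{\mathrm H}\psi_x(e).$$

**(c):** If $t=\alpha$, Lemma 2.2 gives an index $i$ with $c_f(y,u_i,v_i)=0$ or $c_h(y,u_i,v_{i-1})=0$. Then $\varphi_y(u_i)\ne v_i$ or $\psi_y(v_{i-1})\ne u_i$, so a pointer has moved.

If $t<\alpha$, then $y$ is a convex combination of $x$ and $x+\alpha d$ with positive weight on $x$. By (a), any set that is tight at $y$, for $h$ or for $f$, is then tight at $x$. Hence $T_f(x,u)\subseteq T_f(y,u)$ and $T_h(x,u)\subseteq T_h(y,u)$ for all $u$. The first inclusion and (b) give $\varphi_y=\varphi_x$, and thus $D_y=D_x$. The second inclusion and (b) then give $\psi_y=\psi_x$. □

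## 5 Correctness

**Theorem 5.1.** The algorithm returns a stable allocation after at most $2n(n+1)$ updates. The output is an integer vector if $h$ and $f$ are integer-valued.

*Proof.* There are $2(n+1)$ pointers, each with $n+1$ possible values. By Lemma 4.1, $x$ stays in $\mathbf P(h)\cap\mathbf P(f)$, each pointer moves in one direction only, and every update moves at least one pointer. This bounds the number of updates.

At the start, $T_h(\mathbf 0,u)\subseteq\{u,o\}$ for all $u$, so $\psi_{\mathbf 0}(v)\in\{v,o\}$ for all $v\in E$. By Lemma 4.1(b) for $v\in E$, and by the stopping rule for $v=o$, the output $x$ satisfies

$$\psi_x(v)\preceq_{\mathrm H}v\qquad(v\in V).\tag{7}$$

If $e\in D_x$, then every $v\in T_h(x,e)$ satisfies $e\preceq_{\mathrm H}\psi_x(v)\preceq_{\mathrm H}v$. If $e\in R_x$, then $T_f(x,e)\succeq_{\mathrm F}e$ by definition. Thus (1) holds.

Finally, if $h$, $f$, and the current vector are integral, then $\alpha$ is an integer by (2), so the next vector is integral too. □

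## 6 Complexity

**Theorem 6.1.** The algorithm can be implemented to run in $O(n^3\gamma)$ time.

*Proof.* Before each execution of Step 2, we compute all pointers by scanning.

- For each $u\in E$, scan upward in $\succ_{\mathrm F}$ until reaching an element $v$ with $c_f(x,u,v)>0$. This determines $\varphi_x$ and $D_x$.
- For each $v\in V$, scan downward in $\succ_{\mathrm H}$ until reaching $o$ or an element $u\in D_x$ with $c_h(x,u,v)>0$. This determines $\psi_x$.

The first scans start at the bottom of $\succ_{\mathrm F}$ and the top of $\succ_{\mathrm H}$, respectively. By Lemma 4.1(b), each later scan may start at the previous value of its pointer. So there are $O(n^2)$ unsuccessful tests in the whole run and $O(n)$ successful tests per iteration, each taking $O(\gamma)$ time.

Since $k\le n+1$, Steps 3 and 4 take $O(n\gamma)$ time. By Theorem 5.1 there are $O(n^2)$ iterations, and the bound follows. □

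## 7 Optimality

Fix an arbitrary stable allocation $z$. We show that the algorithm maintains the following condition, which holds for $x=\mathbf 0$ because $D_z\subseteq E$.

**(Z)** $x(e)\le z(e)$ for every $e\in D_z$.

The reason is that equality in (Z) propagates backward along the pointers but can never reach $o$, where the walk starts.

**Lemma 7.1.** Suppose that $x\in\mathbf P(h)\cap\mathbf P(f)$ satisfies (Z), and let $u,v\in V$.

**(a)** If $v=\varphi_x(u)$ and $x(v)\le z(v)$, then $x(u)=z(u)$ and $u\in D_z\cup\{v\}$. In particular, $x\ge z$ on $R_x$.

**(b)** If $u=\psi_x(v)$, $u\in D_z$, and $x(u)=z(u)$, then $x(v)=z(v)$ and $v\ne o$.

*Proof.* **(a):** We work in $\mathbf P(f)$. Put

$$A=T_f(x,u),\qquad B=\{\,e\in V\mid\varphi_z(e)\succ_{\mathrm F}v\,\}.$$

The set $B$ is tight at $z$ by Lemma 3.1, and $v\notin B$ by (5). Since $v$ is the least element of $A$, every $e\in A\setminus B$ other than $v$ satisfies $\varphi_z(e)\preceq_{\mathrm F}v\prec_{\mathrm F}e$, and so lies in $D_z$. Hence $x\le z$ on $A\setminus B$.

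By Lemma 2.1, $x=z$ on $A\setminus B$, and $A\cap B$ is tight at $x$. This tight set misses $v\in T_f(x,u)$, so it misses $u$. Thus $u\in A\setminus B$, which gives both conclusions. For $u\in R_x$ we have $v=u$, so $x(u)<z(u)$ is impossible.

**(b):** We work in $\mathbf P(h)$. Since $u\in D_z$, we have $u\ne o$, and so $v\in T_h(x,u)$. Put

$$A=T_h(z,u),\qquad B=\{\,e\in V\mid\psi_x(e)\succ_{\mathrm H}u\,\}.$$

The set $B$ is tight at $x$ by Lemma 3.1, and $v\notin B$. As $z$ is stable and $u\in D_z$, condition (1) gives $A\succeq_{\mathrm H}u$. In particular, $o\notin A$. Every $e\in A\setminus B$ other than $u$ satisfies $\psi_x(e)\preceq_{\mathrm H}u\prec_{\mathrm H}e$, and so lies in $R_x$ by (5). Hence $z\le x$ on $A\setminus B$, by (a) and $x(u)=z(u)$.

By Lemma 2.1 with $x$ and $z$ interchanged, $x=z$ on $A\setminus B$, and $A\cup B$ is tight at $x$. This tight set contains $u$, so it contains $v$. Thus $v\in A\setminus B$, which gives both conclusions. □

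**Lemma 7.2.** Each update preserves (Z).

*Proof.* Suppose that $x$ satisfies (Z) but $x+\alpha d$ does not. Let $t\in[0,\alpha]$ be the largest number for which $y=x+td$ satisfies (Z). Then $t<\alpha$. By Lemma 4.1, $y$ lies in $\mathbf P(h)\cap\mathbf P(f)$ and has the same pointers, and hence the same walk, as $x$.

Only coordinates of the form $u_i$ increase with $t$. By the maximality of $t$, there is therefore an index $i\ge1$ with

$$u_i\in D_z\quad\text{and}\quad y(u_i)=z(u_i).$$

Choose the smallest such index on the whole walk. Lemma 7.1(b), applied to $y$, gives $y(v_{i-1})=z(v_{i-1})$ and $v_{i-1}\ne o$, so $i\ge2$. Since $\varphi_y(u_{i-1})=v_{i-1}\ne u_{i-1}$, Lemma 7.1(a) gives $u_{i-1}\in D_z$ and $y(u_{i-1})=z(u_{i-1})$. This contradicts the choice of $i$. □

**Theorem 7.3.** The output $x$ of the algorithm is $\succ_{\mathrm H}$-optimal.

*Proof.* By Lemma 7.2, $x$ satisfies (Z), so $x\ge z$ on $R_x$ by Lemma 7.1(a). For $a\in E$, put $B=\{e\in V\mid\psi_x(e)\succeq_{\mathrm H}a\}$. Lemma 3.1 gives $x(B)=h(B)\ge z(B)$. Moreover, $B\subseteq E_{\succeq_{\mathrm H}a}$ by (7), and $E_{\succeq_{\mathrm H}a}\setminus B\subseteq R_x$ by (5). Hence $x(E_{\succeq_{\mathrm H}a})\ge z(E_{\succeq_{\mathrm H}a})$. As $a$ and $z$ were arbitrary, $x$ is $\succ_{\mathrm H}$-optimal. □

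Theorems 5.1, 6.1, and 7.3 together prove Theorem 1.2.
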